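\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\D}{\mathbb D}
\newcommand{\mm}{\mathfrak m}

\begin{document}

\title{\bf Condition Numbers of Gaussian Random Toeplitz Matrices:
the Exponent $3/4$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How fast does the condition number of a random $n\times n$ Toeplitz matrix
grow? For standard complex Gaussian entries we prove that the inverse has
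norm at most $n^{1/4+o(1)}$ and that the condition number is at most
$n^{3/4+o(1)}$, both in the mean and with a probability tending to 1.
Neither exponent can be decreased in the bounds on the means. Thus these
matrices are better conditioned, by a power of $n$, than Gaussian matrices
having no structure. For real Gaussian Toeplitz matrices we deduce that all
but $O(\log^2n)$ singular values are likely to exceed $n^{-1/4-o(1)}$.
\end{abstract}

\section{Introduction}\label{sintro}

An $n\times n$ matrix with independent standard Gaussian entries has an
inverse with norm of order $n^{1/2}$ and a condition number of order $n$
\cite{E88}. The paper \cite{SST06} asked for estimates of this kind for
structured matrices. For a real Gaussian Toeplitz matrix $T_n$, Pan and Qian
\cite[Theorem 6.1]{PQ12} used the Gohberg--Semencul formula to give a bound
of order $n^2$ on $\|p_1T_n^{-1}\|$. Here $p_1$ is the first diagonal entry
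of $T_n^{-1}$, which they controlled only through a geometric mean; see also
\cite{PSZ15}. Manrique-Mir\'on \cite{M20} reduced the problem to a
conjecture about a block of an inverse circulant matrix, and in \cite{M26}
he studied the banded case. Sen and Vir\'ag \cite{SV11} bounded the
eigenvalue density of symmetric Gaussian Toeplitz matrices. A bounded density
corresponds to the order $n^{1/2}$ for the norm of the inverse, the same as
without structure. The norm $\|T_n\|$ has order $\sqrt{n\log n}$ \cite{M07},
and so the issue is the inverse. We know of no earlier work identifying its
exponent of growth.

We find this exponent for matrices $T_n=(t_{i-j})_{i,j=1}^n$ whose $2n-1$
entries $t_k$ are independent standard complex Gaussian variables. Write
$\kappa(T_n)=\|T_n\|\,\|T_n^{-1}\|$. Theorem \ref{thmain} shows that
$$\E\|T_n^{-1}\|\le n^{1/4+o(1)},\qquad \E\,\kappa(T_n)\le n^{3/4+o(1)},$$
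and that each of these bounds is attained for at least one of any two
consecutive values of $n$. Our proof needs complex entries. For the real
matrices of \cite{PQ12} we obtain the same lower bound on all but
$O(\log^2n)$ singular values (Corollary \ref{coreal}), but we do not
determine the order of the smallest one.

We express the inverse through formal orthogonal polynomials and study the
zeros and poles of an associated rational function. Their joint density is
that of a Coulomb gas. One of these points can be moved to the origin at a
very small cost, and this yields an approximate differential equation whose
solution displays the exponent. We borrow several ideas. The change of
variables in a Coulomb gas is in the spirit of \cite{J98} and \cite{LS18},
the rank-one tail bounds follow \cite{AM93}, and we use the Kac--Rice and
Christoffel--Darboux formulae. Random Toeplitz matrices were linked to the
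zeros and poles of Pad\'e approximants in \cite{DV24}, among other papers,
and the multifractality of their eigenvectors was observed in \cite{BG21}. An
analogy with the measures on loop groups in \cite{P00} suggested the value of
the exponent, but plays no role in the proofs.

The next two sections contain definitions and algebraic preliminaries. In
Section \ref{sens} we introduce Gaussian ensembles with varying variances,
and in Section \ref{strans} we compare them with one another. In Section
\ref{szeros} we estimate sums over zeros, and in Section \ref{sode} we derive
and integrate the differential equation. Section \ref{smain} contains the
estimates for the singular values, and Section \ref{sconc} lists open
problems.

\section{Definitions and auxiliary results}\label{sdef}

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms of a
matrix. $\D$ is the unit disc, $\T$ is the unit circle, $\int_\T$ is the mean
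over $\T$, and $dA$ is the area element. For a polynomial $p$ we write
$\|p\|=\max_\T|p|$. A standard complex Gaussian variable has the density
$\pi^{-1}e^{-|z|^2}$.

Fix a small $\epsilon>0$. Let $n$ be large, let $m=n+O(1)$, and choose powers
of two $N$ and $K$ such that
$$10n\le N<20n,\qquad K\asymp n^{\epsilon}.$$
Constants may depend on $\epsilon$ and on other fixed parameters.
$X\lesssim Y$ means $|X|\le CY$, whereas $X\prec Y$ and $X=O_\prec(Y)$ mean
$|X|\le Y\log^Cn$. A quantity is {\em negligible} if it is $O(n^{-A})$ for
every $A$. A property holds {\em with overwhelming probability (w.o.p.)} if
it fails on a set of negligible measure. We write $[X]_2\prec a$ if
$\E(|X|^2{\bf 1}_{\mathcal G})\prec a^2$ for an event $\mathcal G$ that holds
w.o.p.

For a point $x$ of the Riemann sphere and for $z\in\D$ put
$$d_x=1-\min\{|x|,1/|x|\},\qquad L_x=Nd_x,\qquad
b_z(x)=\frac{x-z}{1-\bar zx}.$$
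A {\em ball} is a hyperbolic disc of a bounded radius in $\D$ or its
reflection in $\T$. A {\em bump} is a measure supported in a ball whose
density with respect to the hyperbolic area is bounded together with its
hyperbolic gradient.

\begin{fact}\label{fjensen}
Let $\Gamma$ be holomorphic in a ball of radius $R+1$ with center $a$.
Suppose that $\log|\Gamma|\le A$ there and that $\log|\Gamma(a)|\ge-A$. Then
in the concentric ball of radius $R$ both the number of the zeros of $\Gamma$
and the mean of $|\log|\Gamma||$ are $O(A)$.
\end{fact}

\begin{fact}\label{fmz}
If $\deg p\le2n$ and $x\in\T$, then for every $A$ we have
$$|p(x)|^2\le C_A\sum_{\zeta^N=1}(1+N|x-\zeta|)^{-A}|p(\zeta)|^2.$$
The same holds with the sum replaced by $N\int_\T$.
\end{fact}

The first fact follows from Jensen's formula. For the second one, reproduce
$p$ by a kernel with smoothly cut off Fourier coefficients and apply the
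Cauchy--Schwarz inequality. On arcs of length at least $K/N$, Fact \ref{fmz}
lets us pass between discrete and continuous averages of $|p|^2$. The price is
a constant factor, an arc three times as long, and a negligible multiple of
$\|p\|^2$. The last term is harmless in all our applications, and we omit it.

\section{Toeplitz and Hankel matrices and rational functions}\label{salg}

Take $N$ distinct {\em nodes} $\zeta\in\T$ and a {\em symbol} $g=(g_\zeta)$.
Unless we say otherwise, the nodes are the $N$th roots of unity. Put
$$\langle a,b\rangle=\sum_\zeta g_\zeta a(\zeta)b(\zeta),\qquad
h_j=\sum_\zeta g_\zeta\zeta^j,\qquad H_m(g)=(h_{i+j})_{i,j=0}^{m-1}.$$
Hereafter $f=(f_\zeta)$ has independent standard complex Gaussian
coordinates. Reversing the columns of $N^{-1/2}H_n(f)$ gives the matrix
$T_n$. Hence
\begin{equation}\label{eqth}
\|T_n^{-1}\|_F^2=N\int_\T\int_\T|G(x,y)|^2,\qquad
G(x,y)=\sum_{i,j}(H_n(f)^{-1})_{ij}x^iy^j.
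\end{equation}

For a generic symbol let $p$ be the monic polynomial of degree $m$ that is
orthogonal to all polynomials of smaller degrees, and define
$$r(x)=\sum_\zeta\frac{g_\zeta p(\zeta)}{x-\zeta}=O(x^{-m-1}),\qquad
F=\frac rp,\qquad P=pr=\sum_\zeta\frac{g_\zeta p(\zeta)^2}{x-\zeta}.$$
Then
\begin{equation}\label{eqF}
F(x)=\lambda\prod_{j=1}^{N-1}(x-y_j)^{\pm1}\Big/\prod_\zeta(x-\zeta),
\qquad g_\zeta=\Res_\zeta F,
\end{equation}
where the $y_j$ are the zeros of $P$ and exactly $m$ exponents equal $-1$.
Conversely, a generic function of this form arises from the symbol formed by
its residues. For a node $\theta$ we have
\begin{equation}\label{eqder}
\frac{\partial F(x)}{\partial g_\theta}=\frac{p(\theta)^2}{(x-\theta)p(x)^2}.
\end{equation}
Indeed, $p^2\,\partial F/\partial g_\theta$ vanishes at infinity and has a
single pole, at $\theta$, with residue $p(\theta)^2$. Moreover $F(x)$ is a
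fractional linear function of $g_\theta$. To see this, normalize $p$ by
Cramer's rule; then $p$ is affine in $g_\theta$ and $p(\theta)$ does not
depend on $g_\theta$.

A rational function $\Gamma$ has {\em degree} $\alpha$ if
$|\Gamma(x)|\asymp|x|^\alpha$ at infinity. We write $\Gamma^\sharp=\Gamma$ in
$\D$ and $\Gamma^\sharp=x^{-\alpha}\Gamma$ outside $\D$. We let
$\ord_y\Gamma$ be $1$ at a simple zero and $-1$ at a simple pole.

\section{Regular and singular Gaussian ensembles}\label{sens}

\begin{definition}\label{defens}
A {\em profile} is a function $s(x)=\prod_i|x-a_i|^{\pm1}$ on $\T$ with a
bounded number of factors, where $a_i\in\D$ and $L_{a_i}\ge K$. The
{\em regular ensemble} is the law of $g_\zeta=s(\zeta)f_\zeta$. For it we put
$$q=s|p|^2~\text{ on }\T,\qquad
R_\theta(x)=\frac{\partial\log F(x)}{\partial f_\theta}
=\frac{s(\theta)p(\theta)^2}{(x-\theta)P(x)}.$$
The {\em singular ensemble} of size $m$ at a node $\theta$ is the following
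measure of mass at most 1. Sample $f_\zeta$ for $\zeta\ne\theta$, choose
$f_\theta$ so that $D=\det H_m(g)$ vanishes, and attach the weight
$e^{-|f_\theta|^2}$. Let $u$ be the monic polynomial of degree $m-1$ given by
the null vector of $H_m(g)$. Define $r$, $F$ and $q$ with $u$ in place of $p$,
and put
$$Q=ur,\qquad \widetilde Q(x)=(x-\theta)Q(x).$$
\end{definition}

The degree of $F$ is $-2m-1$ in the regular case and $-2m$ in the singular
case. We need two other descriptions of the singular ensemble.

(S1) The functions $u$, $(x-\theta)F$ and $\widetilde Q$ are the functions
$p$, $F$ and $P$ of the Gaussian symbol $(\zeta-\theta)g_\zeta$ on the $N-1$
nodes $\zeta\ne\theta$.

(S2) The ensemble is the Gaussian measure multiplied by
$\pi\delta(D)|\partial D/\partial f_\theta|^2$, where $\delta$ is the Dirac
function on $\mathbb C$. The adjugate of $H_m(g)$ has rank one, and so
$|\partial D/\partial f_\theta|$ is $q(\theta)$ times a factor independent of
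$\theta$.

\begin{lemma}\label{leapriori}
(a) $\Prob\{|R_\theta(x)|>t\}\le8/t^2$.

(b) $\Prob\{|G(\zeta,\zeta')|>t\}\lesssim1/t^2$ for all nodes
$\zeta,\zeta'$.

(c) If $L_x\ge1$, then $\log(|p^\sharp(x)|/\|p\|)$ and
$\log(|r^\sharp(x)|/\|p\|)$ exceed $C\log n+t$ in modulus on a set of measure
$O(e^{-t/C})$. The same holds for singular ensembles, with $u$ replacing $p$.
\end{lemma}

\begin{proof}
If $c$ is independent of $f_\theta$, then
$\Prob\{|f_\theta-c|<1/t\}\le1/t^2$. The variable $R_\theta(x)$ is a
difference of two expressions $1/(f_\theta-c)$, which proves (a). Let
$D=\det H_n(f)$, and let $\partial,\partial'$ be the derivatives in
$f_\zeta,f_{\zeta'}$. Then $G(\zeta,\zeta)=\partial D/D$ is one such
expression, and
$$G(\zeta,\zeta)G(\zeta',\zeta')-G(\zeta,\zeta')^2
=\frac{\partial D}{D}\cdot\frac{\partial'\partial D}{\partial D}$$
is a product of two. This proves (b).

The maximum principle gives $|p^\sharp|\le\|p\|$ and
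$|r^\sharp|\le n^C\|p\|\max|f_\zeta|$. By Bernstein's inequality,
$\|p\|\lesssim\max_{\zeta\ne\theta}|p(\zeta)|$. Therefore
$\|p\|^2/|P^\sharp(x)|\le n^C\max_\zeta|R_\zeta(x)|$, and (a) supplies the
lower bounds in (c). For singular ensembles apply (S1).
\end{proof}

Parts (a) and (c) remain true if the spacings of the nodes and the variances
are changed by factors $1+o(1)$. Fix a bounded number of balls whose centers
satisfy $L_a\gtrsim K$. By part (c) and Fact \ref{fjensen}, a sample is
w.o.p.\ {\em tame}. By this we mean that $\max|f_\zeta|\le\log n$ and that in
these balls the numbers of the zeros of $p$ and $r$ and the means of the
moduli of the logarithms in (c) are $O_\prec(1)$.

Let $\Lambda$ be $\log|F^\sharp|$ minus the bounded harmonic extension of
$\log s$ to either side of $\T$. An {\em average of level $\ell$} is a
variable $X=\int\Lambda\,d\mu$, where $\mu$ is a bump on whose support
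$L_x\gtrsim\ell$. All fixed moments of $X$ are $O_\prec(1)$.

\section{Changing the profile}\label{strans}

\begin{lemma}\label{lesum}
Let $\Gamma$ be one of $p,u,F,P,\widetilde Q$, and let $\alpha$ be its degree.
Let a bounded function $k$ on the sphere be holomorphic outside a bounded
number of balls of radius 2. If the sample is tame for the concentric balls of
radius 5, then
$$\sum_{y\in\mathbb C}k(y)\ord_y\Gamma=\alpha\int_\T k+O_\prec(\sup|k|).$$
\end{lemma}

\begin{proof}
Let a smooth function $\eta$ vanish in the balls of radius 3 and equal 1
outside the balls of radius 4. Replacing $k$ by $\eta k$ changes
$O_\prec(1)$ terms of the sum. Green's formula gives
\begin{equation}\label{eqgreen}
\sum_y(\eta k)(y)\ord_y\Gamma=\alpha\int_\T k+
\frac1{2\pi}\int\Delta(\eta k)\log|\Gamma^\sharp|\,dA.
\end{equation}
The last integral does not change if $\Gamma$ is multiplied by a constant, and
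it extends over the balls only. Bound it by Cauchy's estimates and tameness.
\end{proof}

\begin{theorem}\label{thtrans}
Let $\mathcal A\subset\D$ consist of a bounded number of points, all with
$L_x\ge\ell\ge K$. Suppose that it contains the points $a_i$ of a profile $s$
and two points $a,\hat a$ at a hyperbolic distance $\delta\le1/2$. Put
$\hat s(x)=s(x)|x-\hat a|/|x-a|$. Consider the two regular ensembles, or the
two singular ensembles at a node $\theta$, with the profiles $s$ and $\hat s$,
and mark the objects of the second one by hats.

(a) After we discard negligible masses and multiply the first measure by a
density $1+O_\prec(\delta\ell^{-1/2}+\ell^{-1})$, the ensembles can be coupled
so that
$$\frac{\hat q(\Phi(x))}{q(x)}=1+O_\prec(1/\ell)\quad(x\in\T),\qquad
\frac{\hat P(x)}{P(x)}=1+O_\prec(1/\ell)\quad(x\in\mathcal A),$$
with $Q$ replacing $P$ in the singular case. Here $\Phi$ is a nonrandom
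diffeomorphism of $\T$ with $\Phi(\theta)=\theta$, $\Phi(x)=x+O(1/N)$ and
$|\Phi'|=1+O(1/\ell)$. Furthermore $\hat X=X+O_\prec(1/\ell)$ w.o.p.\ for every
average $X$ of level $\ell$.

(b) The singular ensembles $\nu$ and $\hat\nu$ satisfy
$\hat\nu[\hat X]=\nu[X]+O_\prec(1/\ell)$ for every such $X$.
\end{theorem}

\begin{proof}
{\em Step 1: the map.} We use balls centered at the points of $\mathcal A$ and
at their reflections. Let a smooth real function $\eta$ vanish in the balls of
radius 1 and equal 1 outside the balls of radius 2. Let $\alpha$ be the degree
of $F$, let $\theta$ be any node in the regular case, and put
$$\psi_-(x)=\log\frac{x-\hat a}{x-a},\qquad
\psi_+(x)=\overline{\psi_-(1/\bar x)},\qquad v=\psi_+-\psi_-,$$
$$\tilde v=\eta\,(v-v(\theta)),\qquad\Phi(x)=xe^{\tilde v(x)/\alpha},\qquad
k(x,y)=\log\frac{\Phi(x)-\Phi(y)}{x-y}.$$
The function $v$ is imaginary on $\T$, and $\Phi(x)-x$ has a Lipschitz constant
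$O(\delta/\ell)$. So $\Phi$ is a diffeomorphism that preserves $\T$ and fixes
$\theta$ and the points of $\mathcal A$. The kernel $k$ is holomorphic in each
variable outside the balls of radius 2. In these balls define $k(x,x)$ as half
the logarithm of the Jacobian of $\Phi$. With
$\varepsilon_x=\delta/\max\{\ell,L_x\}$ we have $k(x,y)\lesssim\varepsilon_x$
for all $y$, and also $k(x,y)\lesssim\delta(1+|x|)/(N|x-y|)$ for $y\in\T$.
Hence $\int_\T|k(x,\cdot)|^2\lesssim\varepsilon_x/N$. Replace $\alpha k$ by its
linear part $(x\tilde v(x)-y\tilde v(y))/(x-y)$ and apply Cauchy's formula to
obtain
\begin{equation}\label{eqmean}
\alpha\int_\T k(x,\cdot)=O(\varepsilon_x)+
\begin{cases}\psi_+(x)-v(\theta),&|x|\le1,\\
\psi_-(x)+\tilde v(x),&|x|\ge1.\end{cases}
\end{equation}
Both expressions equal $\psi_+(x)-v(\theta)$ wherever $\eta=1$.

Apply $\Phi$ to all nodes and to all points $y_j$ in (\ref{eqF}). Multiply
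$\lambda$ by $e^c$, where the real number $c$ depends on the $y_j$ and is
chosen below. We compare the result with the ensemble on the nodes
$\Phi(\zeta)$ whose standard deviations are
$\hat s(\Phi(\zeta))|\Phi'(\zeta)|^{1/2}$. Let $\hat f_\zeta$ be the new
residues divided by these deviations. Then
$\log|\hat f_\zeta/f_\zeta|=c+\Re\tau(\zeta)$, where
$$\tau(x)=\sum_yk(x,y)\ord_yF-\psi_+(x)+v(\theta)+\tfrac12k(x,x)
-\sum_i\pm k(x,a_i)$$
and the last sum runs over the factors of $\hat s$. Outside the balls of radius
2 the function $\tau$ is holomorphic, and by Lemma \ref{lesum} and
(\ref{eqmean}) it is $O_\prec(\varepsilon_x)$ there for tame samples. Choose
$c=-\int_\T\Re\tau\prec1/\ell$.

Each function $\Gamma$ of Lemma \ref{lesum} is transformed by the rule
$$\log\frac{\hat\Gamma(\Phi(x))}{\Gamma(x)}
=\sum_yk(x,y)\ord_y\Gamma+O_\prec(1/\ell).$$
The degrees of $p$ and $u$ are $-\alpha/2+O(1)$, and those of $P$ and
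$\widetilde Q$ are $-1$. So Lemma \ref{lesum} and (\ref{eqmean}) give the
relations claimed in (a) for $q$, $P$ and $Q$. They also give
$\hat\Lambda(\Phi(x))=\Lambda(x)+O_\prec(1/\ell)$, and hence the relation for
$X$.

{\em Step 2: the density.} The Jacobian of the map
$(\log\lambda,y_j)\mapsto(\log g_\zeta)$ is a Cauchy determinant bordered by a
column of ones. Therefore the density of the regular ensemble in the
coordinates $(\log\lambda,y_j)$ is
$$C_{N,m}\prod_{y\ne y'}|y-y'|^{\ord_yP\,\ord_{y'}P}\,
\prod_\zeta|f_\zeta|^2e^{-|f_\zeta|^2}.$$
The first product is over the ordered pairs of finite zeros and poles of $P$,
and $C_{N,m}$ depends neither on the nodes nor on the variances. By (S1) the
singular ensemble has a density of the same form, with $\widetilde Q$ replacing
$P$ and with the factor $|f_\theta|^2$ omitted.

The change in the logarithm of the first product, together with the logarithm
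of the Jacobian of our map, equals
$$\Re\sum_{y,y'}k(y,y')\ord_yP\,\ord_{y'}P+\Re\sum_yk(y,y)\ord_yP.$$
Since $P$ has degree $-1$, this is $O_\prec(1/\ell)$ by Lemma \ref{lesum},
which we apply twice to the double sum.

Let $\mathcal C$ be the boundary of the union of the balls of radius 3 lying
in $\D$. Its hyperbolic length is bounded. Put
$\tau^\circ(y)=\tau(y)+\overline{\tau(1/\bar y)}$, so that
$\tau^\circ(y)\prec\delta/L_y$ on $\mathcal C$. Separating the negative
frequencies of $\tau^\circ$ gives
$$c+\Re\tau(x)=\Re\frac1{2\pi i}\oint_{\mathcal C}
\frac{\tau^\circ(y)}{x-y}\,dy,\qquad x\in\T.$$
In particular $\sum_\zeta(c+\Re\tau(\zeta))^2\prec1/\ell$. Expanding the second
product, we find that the ratio $\mathcal D$ of the pulled back density to the
original one satisfies
\begin{equation}\label{eqdens}
\log\mathcal D=-\Re\frac N{\pi i}\oint_{\mathcal C}\tau^\circ(y)\xi(y)\,dy
+O_\prec(1/\ell),\qquad
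\xi(y)=\frac1N\sum_\zeta\frac{|f_\zeta|^2-1}{\zeta-y}.
\end{equation}
By Bernstein's inequality for independent sums, $\xi(y)\prec L_y^{-1/2}$ on
$\mathcal C$ w.o.p. Thus $\mathcal D=1+O_\prec(\delta\ell^{-1/2}+\ell^{-1})$
w.o.p. The same computation for $\Phi^{-1}$ shows that $\mathcal D=1+o(1)$
also w.o.p.\ for the new ensemble. So the discarded set is negligible for both
measures.

{\em Step 3: restoring the nodes.} Consider the moments $h_j$ for
$-n\le j<3n$. Their covariances on the moved nodes and on the original nodes
with the profile $\hat s$ are
$$\sum_\zeta\hat s(\Phi(\zeta))^2|\Phi'(\zeta)|\Phi(\zeta)^j\quad\text{and}\quad
\sum_\zeta\hat s(\zeta)^2\zeta^j,\qquad|j|\le4n\le0.4N.$$
Both sums are trapezoidal rules for $N\int_\T\hat s^2x^j$, with integrands
holomorphic in an annulus $L_x\le\ell/C$. So they differ by at most
$n^Ce^{-\ell/C}$. Both covariance matrices are at least $n^{-C}I$. Hence the
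ratio of the two densities of the moments differs from 1 negligibly wherever
the moments are polynomially bounded.

The quantities $D$ and $\partial D/\partial g_\theta$ are functions of these
moments. By (S2) the same comparison therefore holds for the singular
ensembles, up to the constant factor $|\Phi'(\theta)|=1+O(1/\ell)$. We can thus
couple the two ensembles so that the moments coincide. Then $p$ or $u$
coincides as well. Expansion in powers of $x$ or $1/x$ shows that the two
functions $r^\sharp$ differ w.o.p.\ by at most $n^Ce^{-\ell/C}\|p\|$ where
$L_x\gtrsim\ell$. By Lemma \ref{leapriori}(c) this has a negligible effect on
the relations of Step 1. Part (a) follows.

{\em Step 4: part (b).} By (\ref{eqdens}) it is enough to show that
\begin{equation}\label{eqsecond}
\nu[X'\xi(y)]\prec1/\ell\quad\text{for}\quad X'=XL_y\tau^\circ(y),\quad
y\in\mathcal C.
\end{equation}
The functions $L_yk(y,\cdot)$ and $L_yk(1/\bar y,\cdot)$ are smooth, with
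bounded hyperbolic derivatives in the balls. Formula (\ref{eqgreen}) without
the cutoff shows that $L_y\tau^\circ(y)$ is a constant $O_\prec(1)$ plus a
bounded number of averages of level $\ell$.

For $\omega\in\{1,i\}$ let $\nu'$ be the singular ensemble with the profile
$s(x)|x-y-\omega/N|/|x-y|$. View $X'$ as a fixed function of $g$. Part (a),
with $\delta\asymp1/L_y$, gives $\nu'[X']=\nu[X']+O_\prec(1/\ell)$. On the
other hand, a direct comparison of the Gaussian densities of $g$ gives, w.o.p.,
$$d\nu'/d\nu=1-2\Re(\omega\xi(y))+O_\prec(1/L_y).$$
Together these two relations imply (\ref{eqsecond}).
\end{proof}

By applying the theorem $O(\log n)$ times we can move a point $a_i$ along its
radius to $0$, where its factor equals 1 on $\T$. We call this {\em removing}
the factor. All errors grow only by a factor $O(\log n)$.

\section{Sums over the zeros}\label{szeros}

In this section and the next one, $\E$ refers to the regular ensemble with
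$s=1$. Fix a node $\theta$ and a point $w\in\D$. Let $c^+(w)$ and $c^-(w)$ be
the values of $f_\theta$ for which $r(w)=0$ and $p(w)=0$, respectively. Define
$\nu^\pm_w$ by setting $f_\theta=c^\pm(w)$ and attaching the weight
$e^{-|f_\theta|^2}$.

Under $\nu_w^+$ the symbol $f_\zeta/(\zeta-w)$ forms the singular ensemble of
size $m+1$ with the profile $|x-w|^{-1}$, and $u=p$. Under $\nu_w^-$ the symbol
$(\zeta-w)f_\zeta$ forms the singular ensemble of size $m$ with the profile
$|x-w|$, and $u=p/(x-w)$. We keep $p$, $P$, $F$ for the symbol $f$ and use $Q$,
$q$, $\Lambda$ for the singular symbol. In both cases
\begin{equation}\label{eqdict}
Q=\frac P{x-w},\qquad q=\frac{|p|^2}{|x-w|},\qquad
\log|F|=\Lambda\pm\log|b_w|.
\end{equation}
Write $\nu_w=\nu_w^++\nu_w^-$ and $\nu=\nu_0$, with a superscript $\theta$ when
needed. At a zero $w$ of $P$ put
$$\rho_\theta(w)=\Res_wR_\theta=p(\theta)^2/\widetilde Q(w),\qquad
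|\rho_\theta(w)|=q(\theta)/|Q(w)|.$$
By (\ref{eqder}) we have $|dc^\pm/dw|=1/|\rho_\theta(w)|$. The substitution
$f_\theta=c^\pm(w)$ thus yields the Kac--Rice formula
\begin{equation}\label{eqkr}
\E\sum_{w\in\D,~P(w)=0}\Psi(w,f)\,|\rho_\theta(w)|^2
=\frac1\pi\int_\D\nu^\theta_w[\Psi(w,f)]\,dA(w).
\end{equation}
By (S2) the measure $\mm_w=\nu_w^\theta/q(\theta)^2$ is independent of
$\theta$, and $\mm_w[q(\zeta)^2]\le2$ for every node $\zeta$. We write
$\mm=\mm_0$.

This bound, (S1) and Lemma \ref{leapriori} show that $\|u\|^2/q(\theta)$ and
$\|u\|^2/|Q(z)|$ have polynomially bounded $\nu_w$-moments of all orders below
2, provided that $L_w,L_z\ge K$. Also $|Q(z)|\le n^C\|u\|^2\max|f_\zeta|$.
Unless we truncate them explicitly, the integrands to which we apply Theorem
\ref{thtrans} involve these two ratios with a total exponent at most 1. So by
H\"older's inequality the discarded masses contribute negligibly.

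Split the nodes dyadically into {\em blocks} of consecutive nodes. For a block
$I$ of $L$ nodes let $z_I$ be its first node multiplied by $1-L/N$, let
$\avg_I$ be the average over $\theta\in I$, and put $q_I=\avg_Iq(\theta)$. Our
aim is to bound
$$\beta=\max\Big\{K,~\max_IL^{1/4}\,\mm[q_I^2]^{1/2}\Big\}.$$
Note that $\mm_w[q_I^2]=\avg_I\nu_w^\theta[q_I/q(\theta)]$. By removing the
factor $|x-w|^{\pm1}$ and applying Fact \ref{fmz} we obtain
\begin{equation}\label{eqmw}
\mm_w[q_I^2]\lesssim\beta^2L^{-1/2}\qquad\text{for }L,L_w\ge K.
\end{equation}

For $z\in\D$ with $L_z\gtrsim K^4$ let $\chi=\chi_z$ be a standard smooth
cutoff depending only on $|b_z|$, equal to 1 for $|b_z|\le1-2L_z^{-1/2}$ and to
0 for $|b_z|\ge1-L_z^{-1/2}$. On its support $L_w\gtrsim L_z^{1/2}$. For a
function $\psi\ge0$ put
$$\|\psi\|_z^2=\int\frac{\chi\,\psi^2}{1-|b_z|}\,dA.$$
In particular $\|\,|b_z'|\,\|_z\prec1$. Below, $\sum_w$ runs over the zeros of
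$P$.

\begin{lemma}\label{lezeros}
For a node $\theta$ and a block $I$ of $L\ge K$ nodes we have
$$\Big[\sum_w\chi\psi\,|\rho_\theta|\Big]_2\prec\|\psi\|_z,\qquad
\Big[\sum_w\chi\psi\avg_I|\rho_\theta|\Big]_2\prec\beta L^{-1/4}\|\psi\|_z.$$
Discs of radius $e^{-\log^2n}$ about a bounded number of fixed points may be
omitted from the integral defining $\|\psi\|_z$.
\end{lemma}

\begin{proof}
Jensen's formula in the disc $|b_z|\le1-L_z^{-1/2}/2$ and Lemma
\ref{leapriori}(c) give $\sum_w\chi(1-|b_z|)\prec1$ w.o.p. Apply the
Cauchy--Schwarz inequality with these weights, and then (\ref{eqkr}) together
with $\nu_w[1]\le2$ or with (\ref{eqmw}). By Lemma \ref{leapriori}(c) the
omitted discs contain no zeros w.o.p.
\end{proof}

The next lemma gains the factor $L^{-1/4}$ without paying the factor $\beta$.
It is the source of cancellation in our proof. For a meromorphic function
$\phi$ put
$$S_\theta(\phi)=-\frac1\pi\int\phi R_\theta\,\bar\partial\chi\,dA.$$
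This is the sum of the residues of $\phi R_\theta$, weighted by $\chi$.

\begin{lemma}\label{lecancel}
Let $I$ be a block of $L\lesssim L_z$ nodes. For each $\theta\in I$ let
$\phi_\theta$ be either a holomorphic function in $\D$ with
$\phi_\theta\lesssim|b_z'|$, or the function $1/(x-z)-1/(x-z')$, where $z'$
lies at a bounded hyperbolic distance from $z$. Then
$\avg_I\E|S_\theta(\phi_\theta)|^2\prec L^{-1/2}$.
\end{lemma}

\begin{proof}
Put $\ell=L_z^{1/2}$, and let $\mu=\mu_\theta$ be the real or the imaginary
part of $\phi_\theta\bar\partial\chi\,dA$. Its total mass is zero because the
residues of $\phi_\theta$ sum to zero. In the coordinate $b_z$ it has a density
$O(\ell)$ on an annulus of width $1/\ell$, and so it is $1/\ell$ times a sum of
$O(\ell)$ bumps.

Let $\mathcal L=\int\log|F|^2d\mu$, and let $\partial_\theta$ be the complex
derivative in $f_\theta$. We must estimate
$\partial_\theta\mathcal L=\int R_\theta\,d\mu$. As a function of $f_\theta$,
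the variable $\mathcal L$ is a real continuous logarithmic potential, because
$\partial_\theta\bar\partial_\theta\log|F(w)|^2
=\pi(\delta_{c^+(w)}-\delta_{c^-(w)})$. Gaussian integration by parts of
$\partial_\theta\bar\partial_\theta\mathcal L^2$ gives
\begin{equation}\label{eqibp}
\E|\partial_\theta\mathcal L|^2=\tfrac12\E\big[\mathcal L^2(|f_\theta|^2-1)\big]
-\int(\nu_w^+-\nu_w^-)[\mathcal L]\,d\mu(w).
\end{equation}

Average the first term over $I$, writing $\mathcal L^2$ as a double integral.
For fixed $x,x'$ the product $\log|F(x)|\log|F(x')|$ has an $L^2$ norm
$O_\prec(1)$. It multiplies a weighted average of the $L$ independent centered
variables $|f_\theta|^2-1$. The measures $|\mu_\theta|$ have a common majorant
of bounded mass, and so the averaged term is $O_\prec(L^{-1/2})$.

In the second term, (\ref{eqdict}) and Theorem \ref{thtrans}(b) give
$$\nu_w^\pm[\mathcal L]=2\nu_0^\pm\Big[\int\Lambda\,d\mu\Big]+O_\prec(1/\ell)
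\pm\nu_w^\pm[1]\int\log|b_w|^2d\mu.$$
The first summand is independent of $w$ and so vanishes upon integration against
$\mu$. The last one is $O(1/\ell)$, since the mean of $-\log|b_w|\ge0$ over a
circle $|b_z|=t$, in the coordinate $b_z$, is at most $-\log t$.
\end{proof}

\begin{lemma}\label{leM}
Write $M_I(z)=\avg_I|R_\theta(z)|$. If $I$ has $L\ge K^4$ nodes and
$L_z\gtrsim L$, then $[M_I(z)]_2\prec\beta L^{-1/4}$.
\end{lemma}

\begin{proof}
For $\phi=1/(x-z)-1/(x-z')$ we have
$R_\theta(z)-R_\theta(z')=S_\theta(\phi)-\sum_w\chi\phi\rho_\theta$. Hence the
two previous lemmas give
\begin{equation}\label{eqdiff}
\big[\avg_I|R_\theta(z)-R_\theta(z')|\big]_2\prec\beta L^{-1/4}
\end{equation}
for points at a bounded hyperbolic distance. A chain of $O(\log n)$ points
through the origin extends this to all $z,z'$ with $L_z,L_{z'}\gtrsim L$. So it
remains to treat $z=z_I$.

Choose $z'$ with $|z-z'|=d_z/2$ and write
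$$R_\theta(z)-R_\theta(z')=R_\theta(z)\,\frac{z-\theta}{z'-\theta}
\Big(\frac{z'-\theta}{z-\theta}-\frac{P(z)}{P(z')}\Big).$$
On $I$ the function $(z'-\theta)/(z-\theta)$ has modulus of order 1 and expands
distances by factors of order $1/d_z$. Split $I$ into 256 equal blocks $I_i$.
Whatever the value of $P(z)/P(z')$, the expression in parentheses is bounded
away from zero on all but at most two of them. Consequently
$$M_I(z)\le\frac2{256}\Big(\sum_iM_{I_i}(z_{I_i})^2\Big)^{1/2}+X_I,$$
where $X_I$ is a bounded combination of differences covered by (\ref{eqdiff}).
Take $L^2$ norms on the intersection of the $O(N)$ events involved, and
multiply by $L^{1/4}$. We obtain a recursion with the coefficient
$2\cdot256^{-1+1/2+1/4}=1/2$ and an additive term $O_\prec(\beta)$. It starts
at $K^4\le L<256K^4$, where Lemma \ref{leapriori}(a) gives
$[M_I(z_I)]_2\prec1\lesssim\beta L^{-1/4}$.
\end{proof}

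\section{A differential equation for the moments}\label{sode}

For $0<t\le1$ put $\gamma=\gamma(t)=t/2-t^2/4$ and
$$W_\theta(z)=|z-\theta|^{-t^2/2}(1-|z|^2)^{t/2+t^2/4}\,
\nu^\theta\big[Y\,|\widetilde Q(z)/q(\theta)|^t\big].$$
If $|z-\theta|\asymp d_z$, then the factor in front of $\nu^\theta$ has order
$d_z^\gamma$. Let $I$ be a block of $L\ge K^4$ nodes. We consider two choices
of the weight $Y$.

{\em Case 1.} $Y=1$. We put $Y^*=1$ and $\mathcal E=1$.

{\em Case 2.} Here $t=1$. Let $I'$ and $I''\supset I$ be blocks of $L'$ nodes
lying $j$ blocks apart on the circle, where $j$ exceeds a large constant. Put
$z'=z_{I'}$ and $d'=L'/N$. Let $0\le\omega\le1/d'$ be a function on $\T$ that
equals $1/d'$ on the arc spanned by $I'$ and its two neighbors, is supported
within the distance $O(d')$ from $I'$, and has a Lipschitz constant
$O(d'^{-2})$. For a large constant $A$ put
$$Y=\min\Big\{n^A,\frac{\int_\T\omega q}{d'|Q(z')|}\Big\},\qquad
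Y^*=\min\Big\{n^A,\frac{\int_\T\omega|p|^2}{d'|P(z')|}\Big\},$$
and $\mathcal E=\beta L'^{-1/4}(1+\beta/j)$. By Lemma \ref{leM} and Fact
\ref{fmz}, the $L^2$ norm of $Y^*$ is $O_\prec(\beta L'^{-1/4})$.

\begin{theorem}\label{thode}
In both cases
$\avg_I|\nabla W_\theta(z)|\prec d_z^{\gamma-1}L^{-1/4}\mathcal E$ for all $z$
at a bounded hyperbolic distance from $z_I$.
\end{theorem}

\begin{proof}
Take
$$\phi_\theta(w)=b_z'(w)\Big(\frac{1-\bar\theta w}{1-\bar zw}\Big)^{t/2},
\qquad\Psi_\theta=|R_\theta(z)|^{-t}\,\overline{R_\theta(z)}.$$
Then $\phi_\theta\lesssim|b_z'|$ and $\E|\Psi_\theta|^2\lesssim1$, and
$|\Psi_\theta|=1$ in Case 2. Lemma \ref{lecancel} gives
\begin{equation}\label{eqstart}
\avg_I\Big|\E\sum_w\chi\phi_\theta\rho_\theta\,\Psi_\theta Y^*\Big|
\prec L^{-1/4}\mathcal E.
\end{equation}
We evaluate the same expectation in three steps.

First we replace $Y^*$ by $Y$, which is defined at each zero $w$ through
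(\ref{eqdict}). Only Case 2 needs attention. Put
$\psi(w)=|b_z'(w)|\,d'/(d'+|w-z'|)$. We have $\|\psi\|_z\prec1/j$. Indeed,
$\psi\lesssim|b_z'|/j$ for $|w-z|\le|z-z'|/2$, whereas elsewhere
$|b_z'|^2/(1-|b_z|)\lesssim1/(j^2d'd_w)$.

If $|w-z'|\ge Cd'$, then $|Y-Y^*|\lesssim Y^*d'/|w-z'|$. If $|w-z'|<Cd'$, then
$Y+Y^*\lesssim\int_\T\omega q/|P(z')|$, and so
$$|\rho_\theta(w)|\,|Y-Y^*|\lesssim|R_\theta(z')|\,
\frac{\int_\T\omega q}{|Q(w)|}.$$
In the former region apply Lemma \ref{lezeros} to the block $I$. In the latter
region apply it to the blocks near $I'$, and apply Lemma \ref{leM} to
$M_I(z')$. In both regions the Cauchy--Schwarz inequality bounds the averaged
error by $O_\prec(\beta^2(LL')^{-1/4}/j)$. The exceptional events contribute
negligibly because $Y,Y^*\le n^A$.

Second, we apply (\ref{eqkr}) and (\ref{eqdict}). Up to the factor $-1/\pi$,
the expectation becomes
\begin{equation}\label{eqint}
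\int\chi\phi_\theta\,\frac{|w-z|^t}{\overline{(w-z)}\,|w-\theta|^t}\,
\overline{\nu_w^\theta\Big[Y\Big|\frac{\widetilde Q(z)}{q(\theta)}\Big|^t
\frac{\widetilde Q(w)}{\widetilde Q(z)}\Big]}\,dA(w).
\end{equation}
We replace $\nu_w^\theta$ by $\nu^\theta$ by removing the factor
$|x-w|^{\pm1}$. In Theorem \ref{thtrans}(a) we take $\ell\asymp L^{1/2}$ and
include $w$, $z$ and $z'$ in $\mathcal A$. The error is $O_\prec(L^{-1/4})$
times the same integral with absolute values inside. In Case 2 the displacement
by $\Phi$ requires a wider function $\omega$ and a larger $A$ in this bound,
which is immaterial. By (\ref{eqkr}), the first bound of Lemma \ref{lezeros},
and the previous step, the average over $I$ of the latter integral is
$O_\prec(\mathcal E)$.

Third, we integrate. After the replacement, the function under the long bar in
(\ref{eqint}) is a holomorphic function $U(w)$. With $b=b_z(w)$ the integrand
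equals
$$\chi\,\frac{|b|^t}{\bar b}\,|b_z'|^2\,\frac{\overline{V(w)}}{1-|z|^2},
\qquad V(w)=U(w)(1-\bar zw)^{1+t/2}(1-\bar\theta w)^{-t/2}.$$
Since $\chi$ is radial in $b$, only the linear Taylor coefficient of $V$ in $b$
survives. The integral equals $\overline{V'(z)}\int\chi|b|^tdA(b)$. Together
with (\ref{eqstart}) this gives
$$\avg_I\Big|U'(z)-\frac t2\,\frac{U(z)}{z-\theta}
-\Big(1+\frac t2\Big)\frac{\bar z\,U(z)}{1-|z|^2}\Big|
\prec d_z^{-1}L^{-1/4}\mathcal E.$$
Finally, $\nu^\theta[Y|\widetilde Q(z)/q(\theta)|^t]$ has the value $U(z)$ and
the complex derivative $\frac t2U'(z)$. Hence $\partial W_\theta/\partial z$ is
the expression between the bars multiplied by a factor of order $d_z^\gamma$.
As $W_\theta$ is real, the theorem follows.
\end{proof}

For $\theta\in I$ let $I(\theta)$ be the half of $I$ that contains $\theta$.
Integration along two segments gives
\begin{equation}\label{eqstep}
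\avg_I|W_\theta(z_I)-W_\theta(z_{I(\theta)})|
\prec N^{-\gamma}L^{\gamma-1/4}\mathcal E.
\end{equation}
Note that $\gamma\le1/4$, with equality for $t=1$.

\begin{theorem}\label{thbeta}
We have $\beta\prec K^{3/2}$.
\end{theorem}

\begin{proof}
Consider Case 2. Let $I\subset I''$ have $K^4$ nodes, and let $\theta\in I$ and
$z=z_I$. Bound $|\widetilde Q(z)|$ by its mean over the disc $|w-z|\le d_z/2$.
Then apply Theorem \ref{thtrans}(a), (\ref{eqkr}) and Lemma \ref{lezeros}.
With a wider $\omega$ and a larger $A$ in $Y^*$, and up to a negligible term,
we obtain
$$\nu^\theta\big[Y|\widetilde Q(z)|/q(\theta)\big]\lesssim
\frac1{d_z}\E\Big[Y^*\sum_{|w-z|\le d_z/2}|\rho_\theta(w)|\Big]
\prec\beta L'^{-1/4}.$$
Thus $W_\theta(z_I)\prec KN^{-1/4}\beta L'^{-1/4}$. Sum (\ref{eqstep}) over the
sizes from $K^4$ to $L'$. With $z''=z_{I''}$ the result reads
$$\mm\big[q_{I''}\,d'|Q(z'')|\,Y\big]\prec\beta L'^{-1/2}(K+\beta/j).$$

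On the set where $|Q(z'')|\ge|Q(z')|$ and $Y<n^A$ we have
$d'|Q(z'')|Y\ge\int_\T\omega q\gtrsim q_{I'}$. For large $A$ the set where
$Y=n^A$ has $\nu^\theta$-measure at most $n^{-10}$ for all $\theta$, and so it
contributes $O(n^{-5})$ to $\mm[q_{I'}q_{I''}]$. Interchanging $I'$ and $I''$
covers the set where $|Q(z'')|<|Q(z')|$. Therefore
$$\mm[q_{I'}q_{I''}]\prec L'^{-1/2}\big(\beta K+\beta^2/(j+1)\big).$$
For bounded $j$ this holds by the definition of $\beta$.

Now split a block $I$ of $L\ge K^5$ nodes into $K$ blocks of $L'=L/K$ nodes and
average over all pairs of them. We obtain
$L^{1/2}\mm[q_I^2]\prec K^{3/2}\beta+K^{-1/2}\beta^2$. For $L<K^5$ the left
side is at most $2K^{5/2}$. Hence
$$\beta^2\prec K^{5/2}+K^{3/2}\beta+K^{-1/2}\beta^2.$$
The last term can be absorbed because $K\asymp n^\epsilon$.
\end{proof}

\begin{theorem}\label{thlow}
We have $\E|R_\theta(0)|\ge n^{-1/4-o(1)}$.
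\end{theorem}

\begin{proof}
Consider Case 1. Let $Z_t(L)$ be the average over all nodes $\theta$ of
$\nu^\theta[|\widetilde Q(z_I)/q(\theta)|^t]$, where $I$ is the block of $L$
nodes containing $\theta$. By (\ref{eqstep}),
\begin{equation}\label{eqZ}
L^\gamma Z_t(L)\ge C^{-1}L_0^\gamma Z_t(L_0)-L_0^{\gamma-1/4}\log^Cn
\qquad\text{for }L\ge L_0=K^4.
\end{equation}

We first prove the crude bound $Z_t(L)\gtrsim L^{-t}$. We have
$\E[f_\theta/(f_\theta-c)]=e^{-|c|^2}$ and
$\sum_\theta f_\theta\partial_\theta\log\det H_m(f)=m$. By rotation invariance
it follows that $\nu^\theta[1]=(2m+1)/N\asymp1$. The polynomial
$k(x)=x(n^{-1}\sum_{i<n}x^i)^2$ satisfies
$\sum_\zeta u(\zeta)k(\zeta/\theta)=0$ and $k(1)=1$, and also
$\sum_\zeta|k(\zeta)|=N/n$. By (S1) and Lemma \ref{leapriori}(a),
$$\nu^\theta\big[|u(\zeta)|\,|\widetilde Q(z_I)|^{-1/2}\big]\lesssim
\big(|z_I-\zeta|/|\zeta-\theta|\big)^{1/2}\lesssim L^{1/2}
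\qquad\text{for }\zeta\ne\theta.$$
So the bound $O(L^{1/2})$ holds for $\zeta=\theta$ as well, and Markov's
inequality gives the crude bound.

Call $t$ {\em good} if $Z_t(L)\ge n^{-o(1)}L^{-\gamma(t)}$ whenever
$\log L\asymp\log n$. Suppose that $Z_t(L)\ge n^{-o(1)}L^{-a}$ in this range
for some $a<1/4$. Then (\ref{eqZ}) gives $L^\gamma Z_t(L)\gtrsim1/K$, and $t$
is good because $\epsilon$ is arbitrary. In particular all $t<1/4$ are good. If
$t$ is good and $t'>t$, then Jensen's inequality gives
$$Z_{t'}(L)\gtrsim Z_t(L)^{t'/t}\ge n^{-o(1)}L^{-t'(2-t)/4}.$$
So $t'$ is good if $t'<1/(2-t)$. The iterates of the map $t\mapsto1/(2-t)$
increase to 1, and hence every $t<1$ is good. One more application of Jensen's
inequality, with $L=N$ and $t\to1$, yields
\begin{equation}\label{eqZ1}
\nu^\theta\big[|Q(0)|/q(\theta)\big]\ge n^{-1/4-o(1)}.
\end{equation}

Let $\mathcal N$ count the zeros of $P$ in the disc $|w|<1/2$. Then
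$\mathcal N\le N$, and $\mathcal N\prec1$ w.o.p. At such a zero we have
$|R_\theta(0)|\ge q(\theta)/|Q(0)|$. Let $\mathcal G$ be the set on which
$|Q|\le n^Aq(\theta)$ throughout this disc. By (\ref{eqkr}) and Theorem
\ref{thtrans}(a), up to a negligible term,
$$\E\big[\mathcal N\min\{|R_\theta(0)|,n^A\}\big]\gtrsim\int_{|w|<1/2}
\nu^\theta\Big[{\bf 1}_{\mathcal G}\frac{|Q(w)|^2}{q(\theta)^2}
\min\Big\{\frac{q(\theta)}{|Q(0)|},n^A\Big\}\Big]dA.$$
The mean of $|Q(w)|^2$ over the disc is at least $|Q(0)|^2$. For large $A$ the
two truncations change the left side of (\ref{eqZ1}) by $O(1/n)$, and the
theorem follows.
\end{proof}

\section{The smallest singular values of Gaussian random Toeplitz
matrices}\label{smain}

\begin{theorem}\label{thmain}
Let $T_n=(t_{i-j})_{i,j=1}^n$, where the $t_k$ are independent standard complex
Gaussian variables.

(a) For all $\epsilon,A>0$, all sufficiently large $n$ and all $x>0$,
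$$\Prob\{\|T_n^{-1}\|_F\ge x\,n^{1/4+\epsilon}\}\le x^{-2}+n^{-A}.$$
Furthermore $\E\|T_n^{-1}\|_F\le n^{1/4+o(1)}$ and
$\E\,\kappa(T_n)\le n^{3/4+o(1)}$.

(b) These exponents are optimal:
$$\E\|T_n^{-1}\|+\E\|T_{n+1}^{-1}\|=n^{1/4+o(1)},\qquad
\E\,\kappa(T_n)+\E\,\kappa(T_{n+1})=n^{3/4+o(1)}.$$
\end{theorem}

\begin{proof}
(a) We estimate the integral in (\ref{eqth}). Majorize the indicator of the set
$|x-y|\le K^4/N$ by a multiple of a Fej\'er kernel in $x/y$ with the mean
$O(K^4/N)$. The resulting integrand has a degree less than $N$ in each
variable, and so its integral equals its average over the pairs of nodes. By
Lemma \ref{leapriori}(b) this part has the mean $O_\prec(K^4/N)$ on an event
that holds w.o.p.

Cover the rest by the sets
$$\Omega_I=\{(x,y)\in\Gamma_I\times\Gamma_I:~|x-y|\ge L/N\},$$
where $I$ runs over the blocks of $L\ge K^4$ nodes and $\Gamma_I$ is an arc of
length $O(L/N)$ about $I$. Fix $I$, put $z=z_I$, and consider the nested spaces
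$$\mathbb S_j=\{a(x)/(x-z)^j:~\deg a<n+j\},\qquad j=0,\dots,J+1,$$
for a large constant $J$. Equip them with the bilinear form of the symbol $f$,
and let $G_j$ be their reproducing kernels, so that $G_0=G$. Let
$\pi_j\in\mathbb S_j$ be orthogonal to $\mathbb S_{j-1}$ and satisfy
$\langle\pi_j,\pi_j\rangle=1$. Then
\begin{equation}\label{eqrank}
G_j(x,y)=G_{j-1}(x,y)+\pi_j(x)\pi_j(y).
\end{equation}
Multiplication by $1/b_z$ is symmetric and maps $\mathbb S_j$ into
$\mathbb S_{j+1}$. This gives the Christoffel--Darboux formula
\begin{equation}\label{eqcd}
\Big(\frac1{b_z(x)}-\frac1{b_z(y)}\Big)G_j(x,y)
=\alpha_j\big(\pi_{j+1}(x)\pi_j(y)-\pi_j(x)\pi_{j+1}(y)\big),
\end{equation}
where $\alpha_j=\langle\pi_j/b_z,\pi_{j+1}\rangle$. It also gives
$\alpha_1\cdots\alpha_J=\langle\pi_1/b_z^J,\pi_{J+1}\rangle$.

The numerator of $\pi_j$ is the orthogonal polynomial of degree $n+j-1$ for the
symbol $f_\zeta(\zeta-z)^{1-2j}$. In terms of the regular ensemble with the
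profile $|x-z|^{1-2j}$ we thus have
\begin{equation}\label{eqpi}
|\pi_j(x)|^2=\frac{q(x)}{|x-z|\,|P(z)|}\quad(x\in\T),\qquad
|\pi_j(\zeta)|^2=|R_\zeta(z)|.
\end{equation}
By Lemma \ref{leapriori}(a), $|\alpha_1\cdots\alpha_J|\le n^C$ with a
probability at least $1-n^{-A-2}$, where $C$ depends on $A$ but not on $J$.
Choose $J\ge C/\epsilon$. Then some $|\alpha_j|$ is at most $n^\epsilon$. The
first factor in (\ref{eqcd}) is bounded away from zero on $\Omega_I$. Hence
(\ref{eqrank}) and (\ref{eqcd}) imply that
$$\iint_{\Omega_I}|G|^2\lesssim n^{2\epsilon}\sum_{j=1}^{J+1}
\Big(\int_{\Gamma_I}|\pi_j|^2\Big)^2.$$

Remove the $2j-1$ factors of the profile, keeping $z$ in $\mathcal A$. Then
(\ref{eqpi}), Fact \ref{fmz}, Lemma \ref{leM} and Theorem \ref{thbeta} give
$$\Big[\int_{\Gamma_I}|\pi_j|^2\Big]_2\prec\frac LN\,K^{3/2}L^{-1/4}.$$
So the $N/L$ blocks of $L$ nodes contribute
$O_\prec(n^{2\epsilon}K^3L^{1/2}/N)$ to the mean of the integral. Sum over $L$.
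Outside an event of a probability at most $n^{-A}$, the variable
$\|T_n^{-1}\|_F^2$ has the mean $O_\prec(n^{1/2+5\epsilon})$. As $\epsilon$ is
arbitrary, Markov's inequality gives the tail bound.

By Lemma \ref{leapriori}(b) the moment $\E\|T_n^{-1}\|_F^{3/2}$ is polynomially
bounded, and $\|T_n\|\le\sqrt N\max|f_\zeta|$. The bounds on the means follow
by taking $A$ large.

(b) Take $z=0$ and $j=1$ in (\ref{eqrank}). The coefficient matrices of $G_0$
and $G_1$ are the inverses of Hankel matrices distributed as $H_n(f)$ and
$H_{n+1}(f)$. The coefficient matrix of $\pi_1(x)\pi_1(y)$ has the norm
$\int_\T|\pi_1|^2$, which by (\ref{eqpi}) is the average of $|R_\theta(0)|$
over all nodes. Theorem \ref{thlow} now gives
$$\E\|T_n^{-1}\|+\E\|T_{n+1}^{-1}\|\ge\sqrt N\,\E|R_\theta(0)|
\ge n^{1/4-o(1)}.$$
The first column of $T_n$ has a norm at least $\sqrt n/2$ w.o.p. Together with
the above moment bound, this implies the lower bound for the condition numbers.
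\end{proof}

\begin{corollary}\label{coreal}
Let the $2n-1$ entries of a real Toeplitz $n\times n$ matrix be independent
Gaussian variables with a mean $\mu$ and a variance $\sigma^2>0$. For every
$\epsilon>0$, with a probability tending to 1, all but $O(\log^2n)$ of its
singular values exceed $\sigma n^{-1/4-\epsilon}$.
\end{corollary}

\begin{proof}
The mean adds a matrix of rank at most one, and so we can let $\mu=0$ and
$\sigma=1$. Both the real and the complex matrix have the form
$\sqrt N\,V^H\diag(f)V$ for the $N\times n$ isometry $V=(\zeta^j/\sqrt N)$. In
the real case $f_{\bar\zeta}=\overline{f_\zeta}$. On either open half of $\T$
the vector $f$ has the same law in both cases. The nodes $\pm1$ contribute a
matrix of rank two, and we set $f_{\pm1}=0$.

Let $\Pi$ be the projection onto the nodes of the upper half. The nonzero
entries of $(I-\Pi)VV^H\Pi$ are
$(1-(\zeta/\zeta')^n)/(N(1-\zeta/\zeta'))$. Split its rows into $O(\log n)$
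arcs, each at least twice its length away from the upper nodes. On each arc,
truncate the Taylor series of $1/(1-\zeta/\zeta')$ after $O(\log n)$ terms.
This approximates the matrix within $n^{-10}$ by one of rank $O(\log^2n)$. Its
nonzero singular values have the form $\sqrt{\lambda(1-\lambda)}$, where
$\lambda$ runs over the eigenvalues of $V^H\Pi V$. So all but $O(\log^2n)$ of
these eigenvalues lie within $2n^{-20}$ of 0 or 1 (compare \cite{S78}).

In the corresponding eigenbasis, either Toeplitz matrix equals
$\diag(A_+,A_-,O)$ up to a term of rank $O(\log^2n)$ and a term whose norm is
$O(n^{-5})$ w.o.p. The zero block has the size $O(\log^2n)$, and each block
$A_\pm$ depends on $f$ in one half of $\T$ only. By Theorem \ref{thmain}(a) and
Weyl's inequalities, with a probability tending to 1 each block has only
$O(\log^2n)$ singular values below $2n^{-1/4-\epsilon}$. Each block has the
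same law in the real case, and Weyl's inequalities complete the proof.
\end{proof}

\section{Conclusions}\label{sconc}

For complex Gaussian Toeplitz matrices the exponents of growth of the mean norm
of the inverse and of the mean condition number are $1/4$ and $3/4$, against
$1/2$ and $1$ for matrices with independent entries. Reversal of the columns
extends all our results to Hankel matrices. Our lower bound concerns the means
and pairs of consecutive sizes. Does it hold for every $n$ with a probability
tending to 1? Can one remove the $O(\log^2n)$ exceptional singular values in the
real case?

\end{document}
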